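# An additive approximation scheme for ride-sharing pricing and dispatching under correlated demand of bounded load

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Shen, Tang and Zuo showed that optimal pricing and dispatching of non-atomic drivers is a convex program when all future demand curves are known. If the curves are random, the corresponding program has variables for every history and can be exponentially large.

We give an efficient additive approximation scheme for this problem. Demand may have arbitrary correlations and is accessed through a conditional simulator. We assume bounded values, bounded time-invariant driving costs, and bounded *load*: one city-crossing time ahead, the platform knows regional caps on request rates that total at most $\Lambda$ requests per driver per crossing time. Apart from a term independent of the horizon, our policy loses at most $\varepsilon$ per driver per crossing time against the optimal online policy. Its work per step is $2^{\mathrm{poly}(\Lambda/\varepsilon)}$ times a fixed polynomial in the number of regions, the crossing time and the size of a demand curve. The guarantee extends to finite fleets with conditionally Poisson requests and $\mathrm{poly}(\Lambda/\varepsilon)$ drivers per region. In the non-atomic model, exponential dependence on a power of $\Lambda/\varepsilon$ is necessary.

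## 1 Introduction

A ride-sharing platform sets prices and moves vehicles, and both decisions determine where its supply will be later. Chen, Shen, Tang and Zuo [5] solved the joint problem for known demand. Their main theorem irons each route's objective and takes flows as variables, which gives a convex program for arbitrary demand curves and travel times.

Knowing the demand is a strong hypothesis. Weather, public events and transit failures affect many passengers at once, so their effects do not average out in a large market. For example, take one region with unit-length rides of value one. Suppose demand at each step is either zero or twice the fleet, with equal probability. The program for mean demand promises twice what any policy can earn.

The appropriate benchmark is therefore the best policy that reacts to the history. Its state includes both that history and the positions of the fleet. This paper shows how to approach this benchmark without enumerating either.

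### 1.1 Our contribution

Let $T$ be the horizon and $\Delta$ the number of steps needed to cross the city. Assume that values are bounded, that costs are bounded and time-invariant, and that the load is at most $\Lambda$ (Section 2).

Our main result, Theorem 3.1, extends the tractability result of [5] from known demand to every such demand process with a conditional simulator. We compute a policy with expected objective at least
$$\mathrm{OPT}-\varepsilon T/\Delta-O(\Lambda^2/\varepsilon).$$
For fixed $\Lambda$ and $\varepsilon$, each step takes polynomial time, of a degree independent of both parameters. The number of simulations per step is polylogarithmic in $\Delta$ and the number of regions. Neither bound depends on $T$ or on the number of scenarios. We need no independence, Markov property, mixing condition or regularity of the demand curves.

Theorem 4.1 also removes the assumption in [5] that agents are non-atomic. It gives the same guarantee for individual drivers and conditionally Poisson requests, provided there are $\mathrm{poly}(\Lambda/\varepsilon)$ drivers per region on average. Theorem 5.1 shows that the exponential constant in Theorem 3.1 cannot be made polynomial in either parameter.

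Our guarantee is additive and its constants are very large. When demand is known, the exact program of [5] remains preferable, and it also permits time-varying costs.

### 1.2 Related work

Ma, Fang and Parkes [12] study driver incentives with known demand. Banerjee, Freund and Lykouris [1], and more recently Elmachtoub and Shi [7], give guarantees for static prices in stationary queueing networks. Chen, Lei and Jasin [6] treat nonstationary stochastic arrivals with travel times. In these three stochastic models the demand rates are given in advance.

The closest model is that of Cashore, Frazier and Tardos [2], which combines correlated market-wide shocks with individual randomness. Their mechanism solves a convex program over the scenario tree, and they also address strategic drivers, which we do not. Our algorithm avoids constructing that tree.

Among general methods for multistage stochastic programs, dynamic stochastic approximation [9] has bounds exponential in the number of stages. The recent bound for stochastic dual dynamic programming [10] assumes independent stages and is exponential in the state dimension.

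The closest algorithms are those of Cetin, Chen and Goldberg [4] and Zhang and Jaillet [14]. Both define a gradient method on the entire scenario tree and evaluate only the iterates needed online. We take this idea from them, together with the use of a penalty and of sampled time steps from [4].

Their theorems do not give ours. The problems in [4] are packing problems, in which resources never return. The bounds in [14] require the coupling to be placed in the objective with controlled gradients, and are exponential in a power of the inverse per-stage accuracy. Here an extra driver can be worth order $T$, and the required per-stage accuracy is $\varepsilon/\Delta$.

We overcome these obstacles with a restart lemma, a delayed execution of empty trips, and a gradient method that updates rides and empty trips at different rates. Safety stocks and periodic review, which the first two steps use, are classical inventory devices.

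## 2 Model

We use the model of [5] with random demand curves and time-invariant costs.

**Geography.** The city is a strongly connected digraph $G=(V,E)$, possibly with loops. Edge $e$ has integer travel time $\Delta_e\ge1$. The *crossing time* $\Delta$ is an integer that bounds every $\Delta_e$ and the quickest travel time between any two regions. A trip on $e$ costs $c_e$, with or without a passenger. We choose the unit of money so that passenger values lie in $[0,1]$ and $0\le c_e\le\Delta_e/\Delta$.

**Drivers.** Drivers are non-atomic, have total mass one, and follow the platform's instructions. Initially they are idle with distribution $w_1$. An available driver may wait, carry a passenger or travel empty. A driver who takes $e$ at step $\tau$ is available at its destination at step $\tau+\Delta_e$.

**Requests.** A *scenario* $\omega=(\xi_1,\dots,\xi_T)$ is drawn from an arbitrary distribution of finite support, unaffected by the platform's actions. The platform observes the signal $\xi_\tau$ before acting at step $\tau$.

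The *history* $\omega_{\le\tau}$ determines the demand function $D_\tau(p\mid e)$, the mass of requests on $e$ with value at least $p$. It is given to the platform as a step function with at most $B$ steps. Write $m_\tau(e)=D_\tau(0\mid e)$. Unserved requests leave immediately.

**Simulator.** Given a history, one simulator call returns an independent scenario from the conditional distribution, together with its demand functions. We count calls and real arithmetic operations, including exponentiation. Reading or comparing a signal is one operation, and we pay only for the part of a scenario that we read.

**Load.** Divide time into *periods* of $\Delta$ steps. The instance has *load* $\Lambda\ge1$ if, in every scenario, there are caps $d_i(v)$ with the following properties.

1. At each step of period $i$, the new requests with origin $v$ have mass at most $d_i(v)$, and so do those with destination $v$.
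2. $\Delta\sum_v d_i(v)\le\Lambda$.
3. For $i\ge2$, the caps $d_i$ are determined by the history at the first step of period $i-1$, and are given to the platform then.

Fixed regional peak rates are one example. The caps may also follow hot spots that move from period to period. Below the caps, the volumes, destinations and values are unrestricted.

**Design objectives.** Fix $\theta\in[0,1]$. Serving a request of value $x$ at price $p$ yields a gross gain of $\theta p+(1-\theta)x$. The objective is expected gross gain minus driving costs, which covers revenue, welfare and their mixtures. Let $\mathrm{OPT}$ be its maximum over online policies that know the scenario distribution.

### 2.1 Reducing prices to flows

We apply the ironing of [5] at each history. Let $u_\tau(q\mid e)$ be the largest gross gain from a lottery over prices in $[0,1]\cup\{\infty\}$ whose accepted mass is at most $q$.

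Lotteries give exactly the convex combinations of the pairs (accepted mass, gross gain) of single prices. Hence $u_\tau$ is concave and nondecreasing, is computed from a planar convex hull, and is attained with at most two prices. It is constant for $q\ge m_\tau(e)$. Since $0\le u_\tau(q\mid e)\le q$, it is $1$-Lipschitz. Put $\hat g_\tau(q\mid e)=u_\tau(q\mid e)-c_eq$.

**Observation 2.1.** $\mathrm{OPT}$ *is the maximum of $\mathbb E\sum_{\tau,e}\hat g_\tau(q_\tau(e)\mid e)$ over flows $q_\tau\ge0$ that depend only on $\omega_{\le\tau}$ and satisfy, for all $v,\tau,\omega$,*
$$
w_1(v)+\sum_{e\in\mathrm{IN}(v)}\ \sum_{s\le\tau-\Delta_e}q_s(e)-\sum_{e\in\mathrm{OUT}(v)}\ \sum_{s\le\tau}q_s(e)\ \ge\ 0. \tag{2.1}
$$

With one scenario, this is the program of [5]. A scenario-tree program for welfare appears in [2].

We call the part $\min\{q_\tau(e),m_\tau(e)\}$ of a flow its *rides*, even if the lottery leaves some of them without a passenger. The remainder consists of *empty trips*. To follow drivers through a flow, we split every departure proportionally among the drivers available at its origin. This uses no future information.

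## 3 Problem Analysis

**Theorem 3.1.** *For every $\Lambda\ge1$ and $\varepsilon\in(0,1)$ there is $A=(2\Lambda/\varepsilon)^{O(1)}$ and a randomized online policy with the following properties. On every instance of Section 2 with load $\Lambda$, it is always feasible and its expected objective is at least*
$$\mathrm{OPT}-\varepsilon T/\Delta-O(\Lambda^2/\varepsilon).$$
*At each step it makes at most $(A\ln(3|V|\Delta))^A$ simulator calls and performs $2^A\,\mathrm{poly}(|V|,\Delta,B)$ operations. All implied constants are absolute.*

The theorem follows from Lemmas 3.2–3.6. Set
$$
\alpha=\frac{\varepsilon}{13\Lambda},\quad P=\lceil\alpha^{-2}\rceil,\quad H=P\Delta,\quad M=P\Lambda,\quad \delta=1+\Big\lfloor\frac{\alpha\Delta}{\Lambda}\Big\rfloor,\quad J=\Big\lceil\frac H\delta\Big\rceil .
$$
Then $\delta\le\Delta$ and $J\le P\Lambda/\alpha+1$. In particular, $J$ is bounded independently of $\Delta$.

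The policy works in *episodes* of $P$ periods, separated by gaps of two periods. The requests of an episode have total mass at most $M$.

Until the proof of the theorem, fix one episode and condition on everything before it. Number its steps $1,\dots,H$ and its periods $1,\dots,P$. Our fleet starts idle with some distribution $w$. We ignore the requests of period 1, so for our own flows and plans $m_t=u_t=0$ in that period.

### 3.1 Restarting from an arbitrary state

We cannot simply drive to the positions of the optimal fleet, because its positions at our arrival time depend on signals not yet seen. Instead we take over each optimal driver's work gradually, at the pickups.

**Lemma 3.2 (Restart).** *Let $q$ be a feasible online flow for the whole horizon. For every $w$ there is a feasible online flow on the episode, starting from $w$, whose objective in every scenario is at least that of $q$ during the episode minus $4\alpha M$.*

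*Proof.* Let $\beta=\alpha/(2\Lambda)$ and $\varphi_n=\min\{n\beta,1-\alpha\}$. Give each driver of $q$ a counter of the rides he has begun since the start of period 2. Each unit of drivers with counter $n$ will be accompanied, in all trips and waits, by $\varphi_n$ units of ours. Call our other drivers *free*. Their mass is always at least $\alpha=2\beta\Lambda$.

A unit of rides of $q$ requires at most $\beta$ additional free drivers at its origin. Thus $\beta\Delta d_i(v)$ free drivers at $v$ suffice for all of period $i\ge2$. These amounts total at most $\beta\Lambda$.

Send them along quickest routes at the first step of period $i-1$. At that moment all free drivers are idle, and at most $\beta\Lambda$ of them are set aside for period $i-1$. So enough are available, and they arrive in time. These shipments cost at most $P\beta\Lambda\le\alpha M/2$. Our other trips cost no more than those of $q$.

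We miss a fraction $1-\varphi_n$ of the rides that raise a counter to $n$. For each $n$, these rides have mass at most one. The missed fraction is $\alpha$ once $n\ge1/\beta$. Including period 1, we therefore miss a ride mass of at most $\Lambda+1/\beta+\alpha M$.

Since $u_t$ is $1$-Lipschitz, this also bounds the lost gross gain. Finally, $\Lambda\le\alpha^2M\le\alpha M/2$ and $1/\beta\le2\alpha M$. ∎

### 3.2 Batching empty trips

Divide the episode into $J$ *blocks* of $\delta$ steps, the last possibly shorter.

A *leg* of block $j$ is a tuple $\ell=(v,s,v',t)$ for which some sequence of trips, all starting in block $j$ and possibly separated by waits, leaves $v$ at step $s$ and reaches $v'$ at step $t$. Let $c(\ell)$ be the least cost of such a sequence, found by shortest paths in the time-expanded graph. Since $t-s\le2\Delta$, we have $c(\ell)\le2$. We also include a null leg with no cost or effect. Each block has at most $L=3|V|^2\Delta^2$ legs.

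A *plan* $(r,y)$ consists of:

- ride masses $r_t(e)\in[0,m_t(e)]$, depending on the history at step $t$;
- for each block $j$, masses $y_j(\ell)\ge0$ on its legs, with total $2$, depending on the history at the **last** step of the block.

Thus a plan chooses its empty trips with a little hindsight.

For $1\le t\le H$, let $I_t(v)$ be $w(v)$, plus the mass of rides and legs reaching $v$ by step $t$, minus the mass leaving $v$ by step $t$. Set $I_0(v)=0$. A plan may have negative inventories, which we penalize:
$$
\Phi(r,y)=\sum_{t,e}\hat g_t(r_t(e)\mid e)-\sum_{j,\ell}c(\ell)y_j(\ell)-J\sum_v\Gamma(v),\qquad \Gamma(v)=-\min_{0\le t\le H}I_t(v).
$$
In each scenario, $\Phi$ is concave and at most $M$.

**Lemma 3.3 (Relaxation).** *Every feasible online flow on the episode that starts from $w$ gives a plan for which $\Phi$ is at least the flow's objective in every scenario.*

*Proof.* Keep the rides. For each driver, group the empty trips that start in block $j$ into maximal runs not interrupted by a ride. Replace each run by its leg, which does not increase the cost.

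Two successive runs of a driver in a block are separated by a ride that starts after the block's first step. The legs of the block therefore have mass at most $1+(\delta-1)\Lambda/\Delta\le2$. Put the remaining mass on the null leg.

Now $I_t(v)$ is the mass of drivers who remain at $v$ after step $t$ and are not in the middle of a run. Hence $\Gamma(v)=0$. ∎

The converse must remove both the hindsight and the negative inventories.

**Lemma 3.4 (Execution).** *Every plan can be turned into a feasible online flow from $w$ whose objective is at least $\Phi(r,y)-4\alpha M$ in every scenario. All its trips end by step $H+2\Delta$.*

*Proof.* First suppose that the fleet is $(1+3\alpha)w$. Put mass $w(v)$ in a *garage* at each $v$, and divide the rest into three reserve groups of mass $\alpha$.

*Stands.* At the first step of period $i-1$, for $2\le i\le P$, group $i\bmod3$ sends mass $(\delta-1)d_i(v)$ to each $v$. These drivers form the *stand* of $v$ for period $i$. The required mass is at most $\alpha$, and all these shipments cost at most $P\alpha\le\alpha M$.

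Planned rides leave on time and take their drivers from the current stand. On arrival, a ride's drivers wait $\delta-1$ steps and then join the garage at the destination.

*Garages.* The garages replay the plan with a delay of $\delta-1$ steps. At step $t+\delta-1$, before that step's rides leave, the garage at $v$ does the following in order.

1. It receives the drivers whose planned arrival time was $t$.
2. It sends out the legs planned to leave at $t$. They follow their cheapest itineraries with the same delay.
3. It repays the mass that rides took from a stand at $v$ at step $t$.

A leg planned for step $t$ is known by step $t+\delta-1$, so this procedure is online.

A stand is owed at most $\delta-1$ steps of withdrawals, so it never runs short. The stands of period $i$ are fully repaid during period $i+1$, before their group is sent out again.

*Shortages.* Whenever a garage lacks drivers, it creates just enough fictitious ones. They subsequently move like real drivers, but their trips yield no gain and incur no cost. After replaying step $t$, the garage at $v$ holds $I_t(v)$ plus all the mass it has created. It therefore creates $\Gamma(v)$ in total.

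Any driver, real or fictitious, starts successive rides at least $\delta$ steps apart, and hence at most one ride per block. Fictitious drivers thus carry a ride mass of at most $J\sum_v\Gamma(v)$. By the Lipschitz property, the real drivers earn at least $\Phi-\alpha M$.

Finally, divide all real flows by $1+3\alpha$. The result is feasible from $w$. By concavity and $\hat g_t(0\mid e)=0$, its objective is at least
$$\frac{\Phi-\alpha M}{1+3\alpha}\ge\Phi-4\alpha M .$$
The last trip starts by step $H+\delta-1$. ∎

### 3.3 Optimizing the plan

We first define an iteration on all histories at once, and then show that little of it needs to be evaluated. Put
$$
\kappa=J+2,\qquad K=\lceil(\kappa/\alpha)^2\rceil,\qquad R=\lceil8J^2\ln L\rceil,\qquad S=\lceil(6JP/\alpha)^2\rceil .
$$
The iterations $k=1,\dots,KR$ form $K$ *phases* of $R$ iterations each. Legs change at every iteration, while rides change only between phases.

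We use the following random objects, independent of each other and of the real scenario:

- for each phase $b$, a list $\mathcal S_b$ of $S$ independent uniform steps in $\{1,\dots,H\}$;
- for each history $\eta$ and iteration $k$, a scenario $\omega(\eta,k)$ drawn conditionally on $\eta$.

Write the rides of phase $b$ as $r^b_t(e)=m_t(e)a^b_t(e)$. Start with $a^1=0$ and with each $y^1_j$ uniform.

Let iteration $k$ belong to phase $b$. In a scenario $\omega$, form an estimate $\tilde I_t(v)$ of the inventory of $(r^b,y^k)$ by counting only rides that start at steps in $\mathcal S_b$, each occurrence with weight $H/S$. Legs and $w$ are counted exactly, and $\tilde I_0=0$. Let $t^k(v,\omega)$ be the first minimizer of $\tilde I_t(v)$ over $0\le t\le H$.

Let $\Psi^k$ be the function obtained from $\Phi$ by replacing each $-\Gamma(v)$ by $I_{t^k(v,\omega)}(v)$, with these times held fixed. It is separable and concave. Let $\gamma^k(\omega)$ be its supergradient at $(r^b,y^k)$, using right derivatives of $\hat g_t$.

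A ride or leg enters one inventory positively and one negatively. All coordinates of $\gamma^k$ therefore lie in $[-\kappa,\kappa]$.

For a history $\eta$ ending at step $t$, update after each phase by
$$
a^{b+1}_t(e)(\eta)=\Pi_{[0,1]}\Big(a^b_t(e)(\eta)+\frac1{\kappa\sqrt K}\cdot\frac1R\sum_{k\text{ in phase }b}\gamma^k_{t,e}(\omega(\eta,k))\Big),
$$
where $\Pi_{[0,1]}$ is projection onto $[0,1]$. For a history $\eta$ ending at the last step of block $j$, update after each iteration by
$$
y^{k+1}_j(\ell)(\eta)\ \propto\ y^k_j(\ell)(\eta)\exp\big(\lambda\gamma^k_{j,\ell}(\omega(\eta,k))\big),\qquad \lambda=\frac1\kappa\sqrt{\frac{2\ln L}{KR}},
$$
normalized to total mass $2$.

Let $(\bar r,\bar y)$ be the average of $(r^b,y^k)$ over the $KR$ iterations. It is a plan for every outcome of the random objects.

**Lemma 3.5 (Convergence).** *For every plan $(r^*,y^*)$,*
$$\mathbb E\,\Phi(\bar r,\bar y)\ge\mathbb E\,\Phi(r^*,y^*)-3\alpha M.$$

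*Proof.* Let $\mathcal E_b=\sum_v\max_t|\tilde I_t(v)-I_t(v)|$, evaluated at $(r^b,y^k)$. This does not depend on $y^k$. We have $\Psi^k\ge\Phi$ everywhere and $\Psi^k(r^b,y^k)\le\Phi(r^b,y^k)+2J\mathcal E_b$. Consequently,
$$
\Phi(r^*,y^*)-\Phi(r^b,y^k)\le\big\langle\gamma^k(\omega),(r^*-r^b,\,y^*-y^k)\big\rangle+2J\mathcal E_b. \tag{3.1}
$$

*Sampling error.* The list $\mathcal S_b$ is independent of $(\omega,r^b)$, so fix the latter. Let $\bar d(v)=\max_{i\le P}d_i(v)$. Then $H\sum_v\bar d(v)\le PM$.

The mass of rides that start at step $s$ and reach $v$ by step $t$ is nondecreasing in $t$ and at most $\bar d(v)$. For $t\le H$, write it as $\bar d(v)\Pr[X_s\le t]$ for a random variable $X_s\in\{1,\dots,H+1\}$. Drawing an independent copy of $X_s$ for each entry $s$ of $\mathcal S_b$ gives $S$ i.i.d. variables.

The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that their empirical distribution function has uniform error greater than $x$ with probability at most $2e^{-2Sx^2}$. Its expected uniform error is thus at most $\sqrt{\pi/(2S)}$.

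By Jensen's inequality over the copies of $X_s$, arrivals contribute at most $H\bar d(v)\sqrt{\pi/(2S)}$ to the expected error at $v$. Departures satisfy the same bound. Hence $\mathbb E\mathcal E_b\le3PM/\sqrt S$, and $2J\,\mathbb E\mathcal E_b\le\alpha M$.

*Linear term.* Condition on all the lists and on the scenarios $\omega(\eta,k')$ with $k'<k$. This fixes the functions $r^b$, $y^k$ and $\gamma^k$.

Each coordinate of $(r^*-r^b,y^*-y^k)$ depends only on the history $\eta$ at which it is chosen. Given $\eta$, the scenarios $\omega$ and $\omega(\eta,k)$ have the same law. In that coordinate of (3.1), we may therefore replace $\gamma^k(\omega)$ by $\gamma^k(\omega(\eta,k))$ without changing the expectation.

We now apply two standard bounds at each history. Both hold for every sequence of gains in $[-\kappa,\kappa]$.

- Projected gradient ascent on $[0,1]$, with $K$ rounds and step $1/(\kappa\sqrt K)$, has average regret at most $\kappa/\sqrt K$ [15]. Weighting by $m_t(e)$ and summing gives at most $M\kappa/\sqrt K\le\alpha M$.
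- Exponential weights on at most $L$ choices, with $KR$ rounds and rate $\lambda$, has average regret at most $\kappa\sqrt{2\ln L/(KR)}$ [3, Theorem 2.2]. There are $J$ blocks of mass $2$, so their total is at most $\kappa/\sqrt K\le\alpha M$.

Average (3.1) over $k$ and use the concavity of $\Phi$. ∎

**Lemma 3.6 (Local evaluation).** *The coordinates of $(\bar r,\bar y)$ chosen at any one history can be computed with at most*
$$Q=\big((J+S)KR\big)^{K(J+1)}$$
*simulator calls.*

*Proof.* Let *task* $(\eta,k)$ consist of drawing $\omega(\eta,k)$ and computing $t^k(v,\omega(\eta,k))$ for all $v$. We store completed tasks throughout the episode. Drawing a scenario only when it is first needed does not change the joint law.

The update rules compute $y^k$ at $\eta$ from the tasks $(\eta,k')$ with $k'<k$. They compute $r^b$ at $\eta$ from such tasks in phases before $b$. Thus a task $(\eta,k)$ in phase $b$ depends on tasks $(\eta',k')$, where $\eta'$ is a prefix of $\omega(\eta,k)$, of two types:

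1. $\eta'$ ends at the last step of a block, and $k'<k$;
2. $\eta'$ ends at a step in $\mathcal S_b$, and $k'$ is in a phase before $b$.

Each task has at most $(J+S)KR$ dependencies. We start from the $KR$ tasks at the given history.

For any task that is needed, take a shortest dependency chain leading to it. The phase never increases along the chain, so there are at most $K-1$ links of type 2.

Suppose $(\eta_0,k_0)\to(\eta_1,k_1)\to(\eta_2,k_2)$ are consecutive links of type 1. If $\eta_2$ were no longer than $\eta_1$, it would be a prefix of $\eta_1$, and hence of $\omega(\eta_0,k_0)$. The middle task could then be skipped. The histories reached in a run of type 1 links therefore have strictly increasing lengths, and the run has at most $J$ links.

The whole chain has fewer than $K(J+1)$ links. Counting such chains gives the bound. ∎

The depth of this recursion does not involve $R$, the only parameter of the iteration count that grows with the network. This is the reason for updating rides only once per phase.

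*Proof of Theorem 3.1.* In each episode, compute $(\bar r,\bar y)$ along the real history by Lemma 3.6 and execute it by Lemma 3.4. All drivers are idle when the next episode starts. Pad the last episode with zero demand if necessary. Omitting trips after step $T$ only saves costs.

Compare with an optimal flow, conditionally on the past at the start of each episode. Lemmas 3.2 and 3.3 lose $4\alpha M$, Lemma 3.5 loses $3\alpha M$, and Lemma 3.4 loses $4\alpha M$. The optimal flow earns at most $2\Lambda\le\alpha M$ in the following gap.

There are at most $T/H+1$ episodes, so the total loss is at most
$$
12\alpha M(T/H+1)\le13\alpha M(T/H+1)=\varepsilon T/\Delta+\varepsilon P, \tag{3.2}
$$
and $\varepsilon P=O(\Lambda^2/\varepsilon)$.

The quantities $P,J,K,S$ and $R/\ln L$ are all $(2\Lambda/\varepsilon)^{O(1)}$, so Lemma 3.6 gives the stated number of calls. Each task, and each step of the execution, takes time polynomial in these quantities and in $|V|,\Delta,B$.

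Finally, $(\ln L)^n\le n^nL$ for every $n\ge1$. Taking $n=K(J+1)$ gives $Q\le2^{(2\Lambda/\varepsilon)^{O(1)}}L$, which proves the time bound. ∎

## 4 Near-Optimal Solution for Finite Fleets

Now let there be $N$ individual drivers. Given the scenario, the numbers of requests for each step, edge and value are independent Poisson variables, with means $N$ times their masses. This is a two-level model in the spirit of [2].

The platform observes the signals, the demand functions and the requests, but not individual values. It quotes each request one price and may decline a request after acceptance. We divide the objective by $N$ and call its optimum $\mathrm{OPT}_N$. The load condition applies to the means, not to the realized counts.

**Theorem 4.1.** *There is $A'=(2\Lambda/\varepsilon)^{O(1)}$ such that, on instances of load $\Lambda$ with $N\ge A'|V|$, an online policy for the finite system earns at least*
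$$\mathrm{OPT}_N-\varepsilon T/\Delta-O(\Lambda^2/\varepsilon)$$
*in expectation. It satisfies the computational bounds of Theorem 3.1, apart from the work of handling individual drivers and requests.*

*Proof.* We first show that $\mathrm{OPT}_N\le\mathrm{OPT}$. For any policy of the finite system, take its expected normalized flows given the scenario. They depend only on the current history and satisfy (2.1).

Fix all randomness except the value of one request. That request faces an effective price independent of its value: the quoted price if it would be served after accepting, and $\infty$ otherwise. Averaging gives a price lottery. So the expected gross gain on each edge is at most $u_\tau$ of the expected flow, as required.

We now modify Lemma 3.4. Let $w$ be the empirical driver distribution at the start of the episode, and assign mass $\rho=(1+3\alpha)/N$ to each driver and request. Round the sizes of the garages, reserve groups and stands down to whole drivers.

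Turn each request away with probability $3\alpha/(1+3\alpha)$. Otherwise quote a price from the lottery attaining $u_t(r_t(e)\mid e)$. The number of acceptances is Poisson with mean at most $r_t(e)/\rho$. Add an independent Poisson number of rides without passengers to make the mean exactly $r_t(e)/\rho$. Send a Poisson number of drivers with mean $y_j(\ell)/\rho$ along each non-null leg.

Given the scenario and the plan, these counts are independent. Before any shortages, their expected gains and costs equal those of the plan.

At each $v$, consider the cumulative masses of arrivals, of ride departures and of leg departures, indexed by planned time. Let $F(v)$ be the sum of their three maximum absolute deviations from the plan. Each deviation is a martingale whose final variance is $\rho$ times its planned mass. These masses total at most $2(M+2J)$ over all regions. Doob's $L^2$ inequality and Cauchy–Schwarz give
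$$\mathbb E\sum_vF(v)\le2\sqrt{6\rho|V|(M+2J)} .$$

Let stands as well as garages create fictitious drivers, and decline any request assigned to one. The garage at $v$ creates mass at most $\Gamma(v)+\rho+F(v)$. Each of the at most $P$ stands at $v$ creates at most $\rho+2F(v)$.

A fictitious driver still starts at most one ride per block. The additional expected loss is therefore at most
$$
J\Big((P+1)\rho|V|+2(2P+1)\sqrt{6\rho|V|(M+2J)}\Big).
$$
This is at most $\alpha M$ once $N/|V|$ exceeds a suitable $(2\Lambda/\varepsilon)^{O(1)}$.

Returning from mass $\rho$ to mass $1/N$ divides the objective by $1+3\alpha$. Thus Lemma 3.4 holds in expectation with $5\alpha M$ in place of $4\alpha M$. The loss per episode becomes $13\alpha M$, and (3.2) finishes the proof. ∎

## 5 Necessity of the exponential constant

We return to non-atomic drivers. The following lower bound embeds the sum-check protocol [11] in a road network. It uses the query hardness of polynomial summation studied by Juma, Kabanets, Rackoff and Shpilka [8], for which we include a short proof.

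**Theorem 5.1.** *For every $k\ge1$ there is a network with $n=(2k)^{O(1)}$ regions, zero costs and $\Delta=2$, with the following property. Let $(\Lambda,\varepsilon)$ be $(2n,\frac12)$ or $(4,\frac1{4n})$, and let $T$ be a multiple of $2k+6$. Suppose a policy learns about demand only from its observations and from fewer than $2^k/T-1$ simulator calls in total. Then it earns less than $\mathrm{OPT}-\varepsilon T/\Delta$ on some instance of load $\Lambda$.*

Taking $T$ to be a sufficiently large polynomial in $k$ absorbs the additive term of Theorem 3.1. Hence its guarantee requires $2^{(\Lambda/\varepsilon)^{\Omega(1)}}$ calls at some step, even when either parameter is held constant.

*Proof.* Let $Z=2k+6$, and let $\mathbb F$ be a prime field with $16Z\le|\mathbb F|\le32Z$.

*Network.* There is a home region $o$, where all drivers start, and layers $1,\dots,Z-2$. Each layer consists of all triples $(x,z,h)$ with $x,z\in\mathbb F$ and $h\in\mathbb F[X]$ of degree at most two. The following edges take one step:

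- a loop at $o$;
- the edge from $o$ to $(x,0,h)$ in layer 1, if $h(0)+h(1)=1$;
- the edge from $(x,z,h)$ to $(x',z',h')$ in the next layer, if $z'=x+zx'$ and $h'(0)+h'(1)=h(x')$.

All other ordered pairs of distinct regions are joined by edges that take two steps.

*Demand.* An instance is specified by a polynomial $f\in\mathbb F[X_1,\dots,X_k]$ of degree at most two in each variable. Write $\sigma(f)=\sum_{b\in\{0,1\}^k}f(b)$.

Time consists of rounds with steps $0,\dots,Z-1$, and each step reveals a fresh uniform $\xi_i\in\mathbb F$. The *target* in layer $i$ is $s_i=(\xi_{i-1},z_i,h_i)$, where $z_1=0$, $z_{i+1}=\xi_{i-1}+z_i\xi_i$, and
$$
h_i(X)=\begin{cases}\sum_{b\in\{0,1\}^{k-i}}f(\xi_1,\dots,\xi_{i-1},X,b),&i\le k,\\[2pt] 2^{k-i}f(\xi_1,\dots,\xi_k),&i>k.\end{cases}
$$
Successive targets are joined by one-step edges, and $s_{i+1}$ is determined at step $i$.

At each of the $Z/2$ steps $i=k+1,\dots,Z-3$, mass $\mu$ of value one requests the edge $(s_i,s_{i+1})$. At every step, mass one of value $\nu$ requests the loop at $o$.

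Take $(\mu,\nu)=(1,0)$ for the first parameter pair and $(1/n,1/4)$ for the second. Caps of $1$ at $o$ and $\mu$ elsewhere give the required loads.

*If $\sigma(f)=1$,* mass $\mu$ can follow the targets and return home in every round, while the rest serves the loop. Hence $\mathrm{OPT}\ge((1-\mu)\nu+\mu/2)T$.

*If $\sigma(f)=0$,* follow a random driver under any policy. Say that he *hits* at step $i$ if he is available at $s_i$ then. Condition on the past before $\xi_{i-1}$ is revealed, with no earlier hit in the round. There are three cases.

- He is available at $o$ at step $i-1$. Then he cannot hit at step $i$.
- He is available in layer $i-1$, away from the target. Then a hit requires $\xi_{i-1}$ to be a root of a fixed nonzero polynomial of degree at most two.
- Otherwise, at most one region of layer $i$ is possible at step $i$, namely his present location or the destination of his present trip. Its first coordinate must equal $\xi_{i-1}$.

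Thus a first hit has probability at most $2/|\mathbb F|$, and it is worth at most $Z$. Charge this worth to step $i-1$. A step at $o$ then contributes at most $\nu$, and any other step at most $1/8$ in expectation. So $\mathrm{OPT}\le\max\{\nu,1/8\}T$.

For both parameter pairs, the two bounds on $\mathrm{OPT}$ differ by more than $\varepsilon T/\Delta$.

*Indistinguishability.* A scenario reveals one evaluation of $f$ per round, so the policy sees fewer than $2^k$ evaluations.

The functional $\sigma$ is not a linear combination of so few evaluations. Indeed, the bilinear form $(g,g')\mapsto\sigma(gg')$ on multilinear polynomials has rank $2^k$, whereas each evaluation contributes rank at most one.

Fix the random choices of the policy, the simulator and the signals. The polynomials consistent with any resulting run form an affine space on which $\sigma$ is nonconstant. Equally many of them have sums $0$ and $1$.

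The run therefore has the same law for a uniform $f$ with sum $0$ as for a uniform $f$ with sum $1$. For some $f$ with sum $1$, the policy earns at most $\max\{\nu,1/8\}T$. ∎

### 5.1 Insights for applications

*1. Relative guarantees.* Suppose the optimum earns at least $\zeta>0$ per driver per crossing time. Apply Theorem 3.1 with accuracy $\varepsilon\min\{\zeta,1\}/2$. The policy then earns $(1-\varepsilon)\mathrm{OPT}$ once $T/\Delta$ exceeds a polynomial in $\Lambda$, $1/\varepsilon$ and $1/\zeta$.

*2. Imperfect caps.* If demand sometimes exceeds the caps, the platform can discard the excess, both in reality and in simulation. Removing a mass of requests lowers $u_\tau$ by at most that mass. Theorem 3.1 therefore still holds, with the expected discarded mass added to the loss.
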